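# Sharp convergence rates of shrinking projection methods for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gautam, Dixit, Sahu and Som proposed three shrinking projection methods with a self-adaptive step size. In their experiments, projecting the current iterate was faster than projecting the initial point. We determine the worst-case size of this advantage for the split equality problem in Hilbert spaces, when the constraints form the initial set, no resolvent or fixed point operator is applied, and the step parameters are prescribed in advance. If the initial point is projected, the best squared residual after $n$ steps has worst-case order exactly $1/n$. If the current iterate is projected, the order is $n^{-1}\exp(-\Theta(\sqrt{\ln n}))$. The inertial method has the same order under a sharp bound on the inertia, beyond which it can discard every solution. As applications, we obtain an iteration bound sublinear in the condition number under a linear error bound, and an adaptive larger step that gives the order $1/n^2$ up to a logarithm without inertia.

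**Keywords** Split equality problem · Shrinking projection method · Polyak step size · Worst-case rate

**Mathematics Subject Classification** 47J25 · 90C25 · 90C60

## 1 Introduction

The split feasibility problem goes back to Censor and Elfving (1994). In 2013, Moudafi (2013) extended it to the split equality problem (SEP):

$$\text{find } x\in C \text{ and } y\in Q \text{ such that } Ax=By. \tag{1.1}$$

Here $C\subset H_1$ and $Q\subset H_2$ are closed convex subsets of real Hilbert spaces, and $A$, $B$ are bounded linear operators into a third Hilbert space $H_3$. With $H=H_1\times H_2$, $X=C\times Q$ and $G(x,y)=Ax-By$, this is a case of the problem

$$(\mathbf P)\qquad \text{find } z\in X \text{ such that } F(z):=\tfrac12\|Gz\|^2=0,$$

where $X\subset H$ is closed and convex and $G:H\to H_3$ is bounded and linear. We assume that its solution set $\Omega$ is nonempty.

Since the optimal value is known, the step size of Polyak (1969) is available. López et al. (2012) and Zhao (2015) used steps of this kind to solve split problems without computing operator norms. For smooth convex functions, the standard estimate for the best value after $n$ Polyak steps is $O(1/n)$ (Hazan and Kakade 2019).

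In 2008, Takahashi et al. (2008) introduced the shrinking projection method. It starts from the constraint set, adds one half-space at each step, and projects a fixed point, the *anchor*, onto the resulting set.

In 2020, Gautam et al. (2020) combined shrinking sets with the Polyak step in three algorithms. The first projects the initial point, the third projects the current iterate, and the second is an inertial form of the third. Their experiments favour the last two, but they give no rates.

Projecting the current iterate onto accumulated cuts is also the basic step of the level method of Lemaréchal et al. (1995) and of the Polyak minorant method of Devanathan and Boyd (2024). The latter authors observe a substantial benefit from memory, although their estimates agree with those of the memoryless method. Faster rates are known for other schemes. Lan (2015) accelerates level methods with auxiliary sequences, Goujaud et al. (2022) use adaptive momentum for unconstrained quadratics, and Altschuler and Parrilo (2023) use step schedules that require the smoothness constant. For the unmodified projection iteration, we know of no dimension-free estimate better than $O(1/n)$.

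This leads to the following question: *does moving the anchor improve the worst-case rate for the SEP, and by how much?*

For iterates starting at $z_0\in X\setminus\Omega$, put

$$R=\operatorname{dist}(z_0,\Omega),\qquad E_n=\min_{0\le k<n}\frac{\|Gz_k\|^2}{\|G\|^2R^2}.$$

For prescribed parameters satisfying assumptions (H1) and (H2) below, we prove that the supremum of $E_n$ over all problems has the following order.

| Method | Worst-case order of $E_n$ |
|---|---|
| Fixed anchor | $\Theta(1/n)$ |
| Moving anchor, with or without inertia | $n^{-1}\exp(-\Theta(\sqrt{\ln n}))$ |

Thus the gain exceeds every power of $\ln n$ but is smaller than every positive power of $n$. It comes from the symmetry of $\langle Gz_i,Gz_k\rangle$: when a later iterate satisfies an earlier cut, the earlier iterate satisfies the later cut up to the difference of their levels.

Section 2 collects three known lemmas. The rates are proved in Sect. 3, and Sect. 4 gives two applications. A test problem in Sect. 5 shows that the bound on the inertia is sharp.

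## 2 Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$.

**Lemma 2.1** (Bauschke and Combettes 2017, Theorem 3.16) *A point $p\in D$ equals $P_Du$ if and only if $\langle p-u,z-p\rangle\ge0$ for all $z\in D$. In that case $\|z-u\|^2\ge\|z-p\|^2+\|p-u\|^2$ for all $z\in D$.*

**Lemma 2.2** *Let $D=\{z\in X:\langle r_i,Gz\rangle\le\ell_i,\ i\in I\}$, where $I$ is finite, and let $p\in D$. If there are $\lambda_i\ge0$ such that*

$$\langle p-u,z-p\rangle\ge\sum_{i\in I}\lambda_i(\ell_i-\langle r_i,Gz\rangle)\quad\text{for all }z\in X, \tag{2.1}$$

*then $p=P_Du$. The converse holds if some point of $X$ satisfies all the inequalities defining $D$ strictly.*

The first assertion follows from Lemma 2.1. The converse is the Lagrange multiplier theorem under Slater's condition (Luenberger 1969, Sect. 8.3).

**Lemma 2.3** (Schoenberg 1937) *For $0<\gamma\le1$ and every $N$, there are points $\zeta_0,\dots,\zeta_{N-1}$ in a Euclidean space with $\|\zeta_i-\zeta_k\|^2=|i-k|^{1+\gamma}$.*

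## 3 Main results

Let $D_0=X$ and $z_{-1}=z_0\in X\setminus\Omega$. If $Gz_n=0$, stop. Otherwise $d_n:=G^*Gz_n\ne0$, and we set

$$\begin{cases} w_n=z_n+\alpha_n(z_n-z_{n-1}),\\[2pt] t_n=w_n-\dfrac{\beta_nF(z_n)}{\|d_n\|^2}\,d_n,\\[6pt] D_{n+1}=\{z\in D_n:\|t_n-z\|\le\|w_n-z\|\}. \end{cases} \tag{3.1}$$

**Algorithm 3.1** *Take $\alpha_n=0$ and $z_{n+1}=P_{D_{n+1}}z_0$.*

**Algorithm 3.2** *Take $\alpha_n\in[0,1)$ and $z_{n+1}=P_{D_{n+1}}z_n$.*

**Algorithm 3.3** *Take $\alpha_n=0$ and $z_{n+1}=P_{D_{n+1}}z_n$.*

***Remark 3.1*** For $X=H$, these are the algorithms with the same numbers in Gautam et al. (2020), with monotone operator $T=0$, mappings $R_i=I$ and equal starting points. We place the constraints in the initial set, as Takahashi et al. (2008) do.

We use the following assumptions:

(H1) $0<\beta_-\le\beta_n\le\beta_+\le2$ for all $n$;

(H2) $\sqrt{\alpha_n}+\frac12\sqrt{\beta_+}\le1$ for all $n$.

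Note that (H2) is automatic when $\alpha_n=0$. The letters $c,c',c_1,\dots$ denote positive constants depending only on $\beta_-$. Put

$$r_n=Gz_n,\quad e_n=\|r_n\|^2,\quad s_n=z_{n+1}-z_n,\quad \theta_n=\beta_n/4,\quad \theta=\beta_-/4 .$$

Expanding the squares in (3.1) gives

$$D_{n+1}=\{z\in D_n:\langle r_n,Gz\rangle\le\ell_n\},\qquad \ell_n=(1-\theta_n)e_n+\alpha_n\langle r_n,r_n-r_{n-1}\rangle. \tag{3.2}$$

We call $\ell_n$ the *level* of the $n$th cut and define $\tau_n$ by $\ell_n=(1-\tau_n)e_n$. Since $\tau_ne_n\le\langle r_n,r_n-r_{n+1}\rangle$, we have

$$\|G\|^2\|s_n\|^2\ge\tau_n^2e_n\quad\text{whenever }\tau_n\ge0. \tag{3.3}$$

An index $n$ is called *deep* if $\tau_n\ge\tau:=\theta/4$. Without inertia, every index is deep.

We first prove two propositions.

**Proposition 3.1** *Under (H1) and (H2), Algorithm 3.2 is well defined, and:*

*(i) $\ell_n\ge e_n/4>0$, and hence $\Omega\subset D_n$, for all $n$;*

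*(ii) $e_n\ge e_{n-1}/16$ for $n\ge1$;*

*(iii) $e_n\ge(1+2\tau)e_{n-1}$ if neither $n-1$ nor $n$ is deep.*

***Proof*** Let $\bar\tau=\sqrt{\beta_+}/2<3/4$. We show by induction that $e_n>0$ and $\tau_n\le\bar\tau$. For $n=0$ we have $\tau_0=\theta_0\le\bar\tau^2$.

If $\tau_{n-1}\le0$, then $z_n=z_{n-1}$ and $\tau_n=\theta_n$. Suppose that $0<\tau_{n-1}\le\bar\tau$. Then $z_{n-1}$ violates only the newest cut, which must therefore be active at $z_n$. Thus $\langle r_{n-1},r_n\rangle=\ell_{n-1}$, and the Cauchy–Schwarz inequality gives

$$e_n\ge(1-\tau_{n-1})\ell_{n-1}=(1-\tau_{n-1})^2e_{n-1}.$$

By (3.2) and (H2),

$$\tau_n=\theta_n+\alpha_n\Big(\frac{\ell_{n-1}}{e_n}-1\Big)\le\bar\tau^2+(1-\bar\tau)^2\frac{\bar\tau}{1-\bar\tau}=\bar\tau. \tag{3.4}$$

This proves (i) and (ii).

In case (iii) we must have $\tau_{n-1}>0$, and the equality in (3.4) gives $\ell_{n-1}/e_n<1-3\tau$. Since $\ell_{n-1}>(1-\tau)e_{n-1}$, the claim follows. □

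**Proposition 3.2** *Let $z_{n+1}=P_{D_{n+1}}z_n$, where the cuts have the form (3.2) with arbitrary levels $\ell_n>0$. Put $S(k,q)=\sum_{k\le n<q}\|s_n\|^2$. There are numbers $\Lambda_i^q\ge0$ $(i<q)$, nondecreasing in $q$, such that*

$$S(0,q)+2\sum_{i<q}\Lambda_i^q\ell_i\le R^2, \tag{3.5}$$

$$S(k,q)+\sum_{k<i<q}\Lambda_i^q(\ell_i-\ell_k)\le(e_k-\ell_k)\Lambda_k^q\qquad(k<q). \tag{3.6}$$

***Proof*** Points of $\Omega$ satisfy all cuts strictly. Let $\lambda_{n,i}$ $(i\le n)$ be the multipliers of Lemma 2.2 at step $n$, and put $\Lambda_i^q=\sum_{i\le n<q}\lambda_{n,i}$. Summing (2.1) over $k\le n<q$, we obtain, for $z\in X$,

$$\|z-z_k\|^2-\|z-z_q\|^2-S(k,q)\ge2\sum_{k\le n<q}\sum_{i\le n}\lambda_{n,i}(\ell_i-\langle r_i,Gz\rangle). \tag{3.7}$$

The choice $k=0$, $z=P_\Omega z_0$ gives (3.5). The choice $z=z_q$ gives $\|z_q-z_k\|^2\ge S(k,q)$.

Now take $z=z_k$. The left side of (3.7) is at most $-2S(k,q)$. On the right, the terms with $i<k$ are nonnegative because $z_k\in D_k$. For $i>k$ we have $z_i\in D_{k+1}$, so $\langle r_i,r_k\rangle\le\ell_k$. This gives (3.6). □

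We can now bound the rate for the moving anchor.

**Theorem 3.1** *Assume (H1) and (H2). For every problem* (**P**) *with $\Omega\neq\emptyset$, Algorithms 3.2 and 3.3 satisfy*

$$E_n\le\frac{c_1}{n}\exp\big(-c_2\sqrt{\ln n}\big),\qquad n\ge1 .$$

***Proof*** Fix $n$. Multiplying $G$ by a positive constant does not change the iterates, and dilating $X$ and $z_0$ dilates them. We may therefore assume that $\|G\|=1$ and $\min_{i<n}e_i=4$. Then $E_n=4/R^2$, and $\ell_i\ge1$ for $i<n$.

For a nonempty integer interval $W=[p,q)\subset[0,n)$, let $|W|$ be the number of deep indices in $W$, and define

$$u(W)=\min_{i\in W}\ell_i,\qquad m(W)=\sum_{i\in W}\Lambda_i^q,$$

$$g(W)=S(p,q)+\sum_{i\in W}\Lambda_i^q\big(\ell_i-u(W)\big),\qquad V(W)=S(p,q)+\sum_{i\in W}\Lambda_i^n\ell_i .$$

The function $V$ is additive, and $V([0,n))\le R^2$ by (3.5). Also, $m(W)\le V(W)$ and $g(W)\le V(W)$.

**Step 1**: *Let $W_1,\dots,W_\nu$ be disjoint subintervals of $W$, in increasing order. Write $m_a=m(W_a)$, and similarly $g_a$ and $V_a$. Then*

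$$m(W)g(W)\ge2\sqrt2\sum_{a<b}\sqrt{m_ag_a\,m_bg_b}-3\sum_aV_a^2. \tag{3.8}$$

Put $y_a=u(W_a)-u(W)\ge0$. Since $\Lambda_i^q$ is nondecreasing in $q$,

$$m(W)\ge\sum_am_a,\qquad g(W)\ge\sum_a(g_a+m_ay_a).$$

Apply (3.6) at an index $k\in W_a$ with $\ell_k=u(W_a)$. Writing $\ell_i-\ell_k=(\ell_i-u(W))-y_a$, we see that the left side is at least $\sum_{b>a}g_b-m(W)y_a$. The right side is at most $3\ell_k\Lambda_k^n\le3V_a$. Hence

$$m(W)y_a\ge\sum_{b>a}g_b-3V_a .$$

It follows that

$$m(W)g(W)\ge\sum_{a,b}m_ag_b+\sum_am_a\,m(W)y_a\ge\sum_{a<b}(2m_ag_b+m_bg_a)-3\sum_aV_a^2 .$$

The arithmetic–geometric mean inequality gives (3.8).

**Step 2**: Let $N$ be the number of deep indices in $[0,n)$. The index $0$ is deep, so $N\ge1$. Put $\rho=\max\{1,2R^2/N\}$, let $J$ be the least integer with $\tau^3(6/5)^J>\rho^2$, and let

$$K=\lceil50\cdot400^J\rho^2/\tau^3\rceil\ge100 .$$

*We claim that, for $0\le j\le J$,*

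$$|W|=K^j\ \text{ and }\ V(W)\le20^{J-j}\rho K^j\quad\Longrightarrow\quad m(W)g(W)\ge\tau^3(6/5)^jK^{2j}. \tag{3.9}$$

For $j=0$, let $k\in W$ be deep. By (3.3), $g(W)\ge\|s_k\|^2\ge\tau^2$. By (3.3) and (3.6) with $q=k+1$,

$$m(W)\ge\Lambda_k^{k+1}\ge\frac{\|s_k\|^2}{\tau_ke_k}\ge\tau .$$

Suppose that (3.9) holds for some $j<J$, and let $W$ satisfy its hypotheses for $j+1$. Split $W$ into $K$ intervals with $K^j$ deep indices each. Since $V$ is additive, some number $\nu\ge0.95K$ of them satisfy the hypotheses for $j$. Applying (3.8) to these, we get

$$m(W)g(W)\ge\sqrt2\,\nu(\nu-1)\tau^3(6/5)^jK^{2j}-3K\cdot400^J\rho^2K^{2j}.$$

Here $\sqrt2\,\nu(\nu-1)\ge1.26K^2$, and the subtracted term is at most $0.06\,\tau^3K^{2j+2}$. This proves (3.9).

**Step 3**: *$R^2\ge cN\exp(c'\sqrt{\ln N})$.*

Suppose that $N\ge K^J$. Then $[0,n)$ contains at least $N/(2K^J)$ disjoint intervals with $|W|=K^J$, and one of them has $V(W)\le\rho K^J$. For this interval,

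$$\tau^3(6/5)^JK^{2J}\le m(W)g(W)\le V(W)^2\le\rho^2K^{2J},$$

contrary to the choice of $J$. Therefore $\ln N<J\ln K\le c(1+\ln\rho)^2$. By (3.3) and (3.5) we have $\tau^2N\le R^2$, so $\rho\le2R^2/(\tau^2N)$. The claim follows.

**Step 4**: At most $2N$ of the pairs $(i-1,i)$ with $1\le i<n$ contain a deep index. Moreover, $4\le e_i\le\|z_i-P_\Omega z_0\|^2\le R^2$ for $i<n$. Proposition 3.1(ii) and (iii) therefore give

$$(1+2\tau)^{n-1-2N}\,16^{-2N}\le R^2/4 .$$

Hence $n\le c(N+\ln R^2)$, so either $N\ge n/(2c)$ or $R^2\ge\exp(n/(2c))$. The theorem follows from Step 3 in the first case and directly in the second. □

The next theorem shows that only the constants in Theorem 3.1 can be improved.

**Theorem 3.2** *Let $\{\beta_k\}$ satisfying (H1) and $\{\alpha_k\}\subset[0,1)$ be prescribed in advance. For every $n\ge1$, there are a finite-dimensional SEP, with $C$ a polytope, and a starting point for which Algorithm 3.2 satisfies*

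$$E_n\ge\frac{c_3}{n}\exp\big(-c_4\sqrt{\ln n}\big).$$

*In particular, this holds for Algorithm 3.3.*

***Proof*** It suffices to construct a problem (**P**) with $X$ a polytope, and then to take $C=X$, $A=G$, $Q=\{0\}$ and $B=0$. As in performance estimation (Drori and Teboulle 2014), we specify the example through inner products.

Let $J\ge5$ be the least integer with $2^{J^2}\ge n$, and put $K=2^J$ and $N=K^J$. For $0<i<N$, let the *order* $v(i)$ be the largest $j$ such that $K^j$ divides $i$, and let $v(0)=J$. Put

$$p=(J+1)(4K^2+1),\qquad\delta=\frac{\theta\,2^{-J}}{16p},\qquad h_j=2^{-j}\delta .$$

We may take $\alpha_0=0$. The intended levels and squared residuals are

$$\ell_i=1+h_{v(i)},\qquad e_i=\frac{\ell_i+\alpha_i\ell_{i-1}}{1-\theta_i+\alpha_i}\qquad(0\le i<N). \tag{3.10}$$

They satisfy $1+\theta/2\le e_i\le4$. Call distinct indices $i,k$ *near* if $|i-k|\le2K^{\max\{v(i),v(k)\}+2}$.

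**Step 1**: *There are vectors $r_i$ with $\|r_i\|^2=e_i$ such that, for $i<k$,*

$$\langle r_i,r_k\rangle=\ell_i\ \text{ if $i,k$ are near},\qquad|\langle r_i,r_k\rangle-1|\le h_J\ \text{ otherwise}. \tag{3.11}$$

List the indices by nonincreasing order $v$. Let $\Pi(k)$ consist of the indices that are near $k$ and listed before it. It has at most $4K^2+1$ members of each order, hence at most $p$ members.

Take orthonormal vectors $f,f_0,\dots,f_{N-1}$. Following the list, we construct

$$r_k=f+a_kf_k+\sum_{i\in\Pi(k)}b_{ki}f_i,\qquad a_k\ge\frac{\sqrt\theta}{2},\quad|b_{ki}|\le\frac{4\delta}{\sqrt\theta}.$$

Put $b_{ki}=0$ for $i\notin\Pi(k)$. If $i$ is listed before $k$, then

$$\langle r_k,r_i\rangle=1+a_ib_{ki}+\sum_{l\in\Pi(k)\cap\Pi(i)}b_{kl}b_{il}.$$

The last sum involves only indices listed before $i$, and its absolute value is at most $16p\delta^2/\theta=h_J$. We can therefore solve the equations in (3.11) successively for $b_{ki}$, $i\in\Pi(k)$, and obtain $|b_{ki}|\le(\delta+h_J)/a_i\le4\delta/\sqrt\theta$. The same bound on the sum gives the inequality in (3.11). Finally, $\|r_k\|^2=e_k$ determines $a_k^2\ge\theta/2-h_J\ge\theta/4$. This completes the construction.

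By (3.11), for all $i\ne k$,

$$\ell_i-\langle r_i,r_k\rangle\le2h_{v(i)},\qquad\text{and}\qquad\ell_i-\langle r_i,r_k\rangle\ge0\ \text{ if }i<k. \tag{3.12}$$

**Step 2**: *The problem.*

Let $\gamma=5/J$, so that $K^\gamma=32$. Put $\eta=16/\gamma$ and $\omega_j=5\eta\,32^{j+1}/h_j$. By Lemma 2.3, choose points with $\|\zeta_i-\zeta_k\|^2=2\eta|i-k|^{1+\gamma}$. Define

$$z_i=(\zeta_i,r_i),\qquad z^*=\big(\zeta_{N-1}+\omega_J(\zeta_{N-1}-\zeta_0),\,0\big),$$

$$X=\operatorname{conv}\{z_0,\dots,z_{N-1},z^*\},\qquad G(\zeta,r)=r .$$

Then $\|G\|=1$ and $z^*\in\Omega$. Consecutive indices are near, so (3.2), evaluated at these points, gives the levels (3.10). By (3.12), $z_{t+1}\in D_{t+1}$. To show that the algorithm generates these points, it remains to verify (2.1) for the projection of $z_t$ to $z_{t+1}$, for $0\le t\le N-2$. It suffices to do so at the points that generate $X$.

Let $\sigma=\zeta_{t+1}-\zeta_t$. For $u\ge1$, polarization gives

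$$\langle\sigma,\zeta_{t+1+u}-\zeta_{t+1}\rangle=\eta\big((u+1)^{1+\gamma}-u^{1+\gamma}-1\big)\ge16+\eta(u^\gamma-1),$$

$$\langle\sigma,\zeta_{t+1}-\zeta_{t+1-u}\rangle=\eta\big(1+u^{1+\gamma}-(u-1)^{1+\gamma}\big)\in[2\eta,\,3\eta u^\gamma].$$

For $z\in X$, the second components contribute at most $16$ in absolute value to $\langle s_t,z-z_{t+1}\rangle$. Consequently,

$$\langle s_t,z_{t+1+u}-z_{t+1}\rangle\ge\eta(u^\gamma-1), \tag{3.13}$$

$$\langle s_t,z_{t+1-u}-z_{t+1}\rangle\ge-4\eta u^\gamma, \tag{3.14}$$

$$\langle s_t,z^*-z_{t+1}\rangle\ge2\eta\omega_J-16. \tag{3.15}$$

**Step 3**: *The multipliers.*

Call $i\le t$ *visible* if no index in $(i,t]$ has larger order than $i$. A visible index of order $j$ satisfies $t+1-i\le K^{j+1}$, so there are at most $K$ of them. Give each the multiplier $\omega_j/K$, and give the last of them an additional $\omega_j$. All other multipliers are zero.

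The multipliers of order $j$ sum to at most $2\omega_j$. Hence $\sum_i\lambda_i\ell_i\le5\omega_J$, and (3.15) gives (2.1) at $z^*$.

At $z_k$, the right side of (2.1) is $\Sigma_k=\sum_i\lambda_i(\ell_i-\langle r_i,r_k\rangle)$. By (3.12), the indices $i\neq k$ of order $j$ together contribute at most

$$4\omega_jh_j=20\eta\,32^{j+1}. \tag{3.16}$$

*Case 1: $k=t+1+u$ with $u\ge0$.* If $u\le K^{j+2}$, every visible index of order $j$ is near $k$ and contributes zero. Thus $\Sigma_k=0$ when $u\le K^2$, and (2.1) holds. Otherwise, let $j$ be the largest integer with $K^{j+2}<u$. Summing (3.16) over the orders up to $j$ gives

$$\Sigma_k\le21\eta\,32^{j+1}\le\eta(32^{j+2}-1)\le\eta(u^\gamma-1),$$

and (3.13) applies.

*Case 2: $k=t+1-u$ with $u\ge1$.* Let $j$ be the largest order in $[k,t]$, so that $u\le K^{j+1}$. Visible indices $i<k$ are near $k$ and contribute zero. Visible indices $i>k$ of order $j$ are near $k$ and contribute $\lambda_i(\ell_i-\ell_k)\le0$.

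One term of order $j$ is at most $-\omega_jh_j$:

- If $v(k)<j$, this is the term of the last visible index of order $j$, because $h_{v(k)}-h_j\ge h_j$.
- If $v(k)=j$, then $k$ is visible and it is the term of $k$ itself, because $e_k-\ell_k\ge\theta/4\ge Kh_j$.

By (3.16), the smaller orders contribute at most $\frac4{31}\omega_jh_j$ in total. Therefore

$$\Sigma_k\le-\tfrac{27}{31}\cdot5\eta\,32^{j+1}\le-4\eta u^\gamma,$$

and (3.14) applies.

**Step 4**: The algorithm thus generates $z_0,\dots,z_{N-1}$, and each $e_i\ge1$. Since $N^\gamma=32^J$ and $\omega_J\le2^{cJ}$,

$$R^2\le\|z_0-z^*\|^2\le2\eta(1+\omega_J)^2N^{1+\gamma}+4\le2^{c'J}N .$$

The choice of $J$ gives $N\le2^{5J}n$ and $J\le5+\sqrt{\log_2n}$. Since $E_n\ge1/R^2$, the theorem follows. □

The proof of Theorem 3.1 uses the fact that the multipliers accumulate from step to step. With a fixed anchor they need not, and the gain disappears.

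**Theorem 3.3** *Under (H1), Algorithm 3.1 satisfies $E_n\le1/(\theta^2n)$. If $\{\beta_k\}$ is prescribed in advance, then for every $n\ge1$ there are a finite-dimensional SEP, with $C$ a polytope, and a starting point for which $E_n\ge c_5/n$.*

***Proof*** **Step 1**: *The upper bound.* This is the standard argument. We have $\Omega\subset D_k$, so $\|z_k-z_0\|\le R$. Lemma 2.1 gives $\|s_k\|^2\le\|z_{k+1}-z_0\|^2-\|z_k-z_0\|^2$. Sum over $k<n$ and use (3.3).

**Step 2**: *The example.* We may assume that $n\ge3$. Put

$$\sigma=\frac{\theta}{8(n+1)},\qquad L^2=\frac{128}{\theta\sigma},\qquad\rho_0=1,\qquad\rho_k=1-\frac\theta8-k\sigma\quad(1\le k\le n+1).$$

Thus $1-\theta/4\le\rho_k\le1-\theta/8$ for $k\ge1$. Choose vectors $\xi_0,\dots,\xi_{n-1}$ with

$$\|\xi_k\|^2=\frac{\rho_k\rho_{k+2}}{1-\theta_k}-\rho_k^2\in[\theta/2,2],\qquad\langle\xi_k,\xi_{k+1}\rangle=-\rho_k\sigma,$$

and with all other pairs orthogonal. They exist because this Gram matrix is diagonally dominant. Define

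$$z_k=(L\rho_k,\xi_k),\qquad X=\operatorname{conv}\{0,z_0,\dots,z_{n-1}\},\qquad G(a,\xi)=(a/L,\xi).$$

Then $\|G\|=1$, $0\in\Omega$ and $\ell_k=\rho_k\rho_{k+2}$. For $i>k$ we have $\langle r_k,r_i\rangle\le\ell_k$, with equality for $i=k+1$ and $i=k+2$.

**Step 3**: *$z_q=P_{D_q}z_0$ for $1\le q<n$.*

Give cut $q-2$ the multiplier $\lambda'=32/\theta$, so that $\lambda'\sigma\le1$. If $q=1$, omit all terms containing $\lambda'$. Give cut $q-1$ the multiplier $\lambda$ determined by

$$\lambda\rho_{q-1}+\lambda'\rho_{q-2}=L^2(1-\rho_q).$$

Then $15\le\lambda\rho_{q-1}\sigma\le32$. Both cuts are active at $z_q$ and the first coordinates cancel, so (2.1) reduces to

$$\langle\xi_q-\xi_0,\xi-\xi_q\rangle+\lambda\langle\xi_{q-1},\xi-\xi_q\rangle+\lambda'\langle\xi_{q-2},\xi-\xi_q\rangle\ge0$$

for $\xi\in\{0,\xi_0,\dots,\xi_{n-1}\}$. For $\xi=\xi_q$, all three terms vanish. For $\xi=\xi_{q-2}$, they are at least $-8$, $-\lambda\sigma\theta/4\ge-5$ and $16$, respectively. For every other $\xi$, they are at least $-8$, $15$ and $-1$. Hence (2.1) holds.

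Finally, $e_k\ge\rho_k^2\ge3/4$ and $R^2\le L^2+2\le cn$, which gives the lower bound. □

## 4 Applications

### 4.1 Split equality problems with an error bound

Suppose that, for some $\kappa\ge1$,

$$\|G\|^2\operatorname{dist}(z,\Omega)^2\le\kappa\|Gz\|^2\quad\text{for all }z\in X. \tag{4.1}$$

This holds, for example, for polyhedral $C$ and $Q$ in finite dimensions (Hoffman 1952). The usual analysis needs $O(\kappa)$ steps to halve the distance to $\Omega$. Theorem 3.1 improves this order.

**Theorem 4.1** *Assume (H1) and (4.1). There is a positive integer $N_0\le c_6\kappa\exp(-c_7\sqrt{\ln\kappa})$ such that the iterates of Algorithm 3.3 converge strongly to some $\bar z\in\Omega$, with*

$$\|z_n-\bar z\|\le2R\cdot2^{-\lfloor n/N_0\rfloor}.$$

***Proof*** Let $N_0$ be the least positive integer with $N_0\exp(c_2\sqrt{\ln N_0})\ge4c_1\kappa$. It satisfies the stated bound.

Apply Theorem 3.1 with $(X,z_0)$ replaced by $(D_p,z_p)$, which leaves $\Omega$ unchanged. By (4.1), some $k\in[p,p+N_0)$ satisfies $\operatorname{dist}(z_k,\Omega)\le\frac12\operatorname{dist}(z_p,\Omega)$.

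By Lemma 2.1, the distance to each point of $\Omega$ is nonincreasing. Hence $\operatorname{dist}(z_n,\Omega)\le R\,2^{-\lfloor n/N_0\rfloor}$, and $\|z_k-z_n\|\le2\operatorname{dist}(z_n,\Omega)$ for $k\ge n$. The conclusion follows. □

### 4.2 An accelerated step size without inertia

The example of Theorem 3.2 depends on small oscillations of the levels. An adaptive choice of $\beta_n$, outside the range (H1), removes them.

**Theorem 4.2** *Let $\varepsilon>0$ and $M=\|G\|^2R^2/\varepsilon$. Run Algorithm 3.3 with $\beta_k=4-2\varepsilon/\|Gz_k\|^2$ as long as $\|Gz_k\|^2>\varepsilon$. If $n\ge1$ steps are performed, then*

$$n^2\le2M\big(1+\ln(4M)\big).$$

***Proof*** Assume that $\|G\|=1$. By (3.2), every level equals $\varepsilon/2$, so Proposition 3.2 applies and $\tau_k\ge1/2$. From (3.3), $\|s_k\|^2\ge(e_k-\ell_k)/2\ge\varepsilon/4$.

Write $S_k=S(k,n)$. Inequality (3.6) gives $\Lambda_k^n\ge S_k/(2\|s_k\|^2)$. By (3.5) and the Cauchy–Schwarz inequality,

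$$2M\ge\sum_{k<n}\frac{S_k}{\|s_k\|^2}\ge n^2\Big(\sum_{k<n}\frac{\|s_k\|^2}{S_k}\Big)^{-1}.$$

The last sum is at most $1+\ln(S_0/S_{n-1})\le1+\ln(4M)$. □

## 5 A test problem for the inertial method

The following example shows that (H2) cannot be relaxed.

***Example 5.1*** Let $X=H=\mathbb R$, $G=I$, $z_{-1}=z_0=1$ and $\beta_n=\beta_+=4\theta$. Take $\alpha_n=\alpha<1$ with $\sqrt\alpha+\sqrt\theta>1$. As long as $z_n>0$, formula (3.2) and induction give

$$z_{n+1}=(1-\theta+\alpha)z_n-\alpha z_{n-1}<z_n,\qquad D_{n+1}=(-\infty,z_{n+1}].$$

Since $(1-\theta+\alpha)^2<4\alpha$, the characteristic roots are not real, and the recurrence reaches a nonpositive value.

Each term of the recurrence is a polynomial in $\alpha$ that is nonzero at $\alpha=0$. Hence, for all but countably many such $\alpha$, the first nonpositive term is negative. At that step the only solution, $0$, is removed from the shrinking set.

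***Remark 5.1*** One may set $\alpha_n=0$ afterwards, so summability of the inertial terms does not prevent this failure. Theorem 3.2 of Gautam et al. (2020), which allows every bound $\alpha<1$, therefore needs an additional hypothesis.

## 6 Conclusion

For the split equality problem with prescribed parameters satisfying (H1) and (H2), moving the anchor improves the worst-case squared residual by a factor $\exp(\Theta(\sqrt{\ln n}))$. Inertia does not change this order. Keeping the level of the cuts constant gives the accelerated order up to a logarithm.

Our lower bounds use polytopes whose dimension grows with $n$. We have not determined the best constant in the exponent, nor whether a faster rate holds when $X=H$. The results do not cover schemes that compose the gradient step with resolvents or quasi-nonexpansive mappings.
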